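# Cone-Dependent Convergence Rates of the Proximal Gradient Method for Convex Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal gradient method for convex vector optimization converges to a weakly efficient solution whenever some point dominates all of its iterates. We ask how fast the optimality gap tends to zero under this hypothesis, when the differentiable component has a locally Lipschitz Jacobian and level sets may be unbounded. The answer depends on the ordering cone. For polyhedral cones the gap is $o(1/k)$. For every other cone there is no rate: along a subsequence the gap can decay arbitrarily slowly, already for projected gradient steps in $\mathbb{R}^4$. For smooth unconstrained problems ordered by a symmetric cone the gap is $o(k^{-1/2^d})$, where $d$ is the rank of the cone minus the number of its simple factors, and this bound is optimal for every $d\ge1$. In particular, the exact exponent is $1/2$ for Lorentz cones and $2^{1-r}$ for the cone of positive semidefinite $r\times r$ matrices, $r\ge2$.

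**2020 Mathematics Subject Classification:** 90C29, 90C25, 90C22, 65K05

**Keywords:** Convergence rate, Error bound, Proximal gradient method, Symmetric cone, Vector optimization.

## 1 Introduction

Many descent methods of scalar optimization have been extended to problems whose objective takes values in a space ordered by a cone, and their analysis is usually the same for all cones. We consider the problem

$$\min_{\mathcal K}\ F(x):=G(x)+H(x)\qquad\text{subject to}\quad x\in\mathbb{R}^n. \tag{1}$$

Here $\mathcal K\subset\mathbb{R}^m$ is a closed, convex, pointed cone with nonempty interior, and $G:\mathbb{R}^n\to\mathbb{R}^m$ is $\mathcal K$-convex and continuously differentiable. The function $H:\mathbb{R}^n\to\mathbb{R}^m\cup\{+\infty_{\mathcal K}\}$ is proper, $\mathcal K$-convex and positively lower semicontinuous. The cone $\mathbb{R}^m_+$ gives multiobjective optimization. The positive semidefinite cone gives the minimization of a matrix-valued function in the Löwner order.

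The multiobjective steepest descent method of [12] was extended to general cones in [16]. Projected gradient and proximal point methods were studied in [15] and [5], and a multiobjective proximal gradient method in [22]. Bello-Cruz, Melo and Serra [3] introduced the vector proximal gradient method (VPGM) for problem (1), with a vector form of the line-search of [1]. They proved that its iterates $x^k$ converge to a weakly efficient solution provided that

$$\Omega:=\{x\in\mathbb{R}^n \mid F(x)\preceq F(x^k),\ \forall k\in\mathbb{N}\}\neq\emptyset. \tag{2}$$

They also showed that the optimal value $\theta_k$ of the proximal subproblem satisfies $|\theta_k|\le\varepsilon$ within $\mathcal O(1/\varepsilon)$ iterations; see [2] for a variant with an explicit line-search. When $m=1$, condition (2) amounts to the existence of a minimizer. In that case it is enough for the rate $F(x^k)-\min F=o(1/k)$, as long as the stepsizes stay away from zero; see [4, Theorem 4.3] for a closely related line-search.

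The number $\theta_k$ measures stationarity. The vector counterpart of $F(x)-\inf F$ is the *gap*

$$\gamma(x):=\sup_{z\in\operatorname{dom}(F)}\ \min_{w\in C}\ \langle F(x)-F(z),w\rangle, \tag{3}$$

where $C$ is a compact set of unit vectors generating the dual cone. It measures how much all criteria can still be improved simultaneously. This is the merit function of [23, 24]. It is used with general cones in [7, 8], and complexity for weakly smooth multiobjective problems is studied in [20].

For $\mathcal K=\mathbb{R}^m_+$, Tanabe, Fukuda and Yamashita [23, Theorem 5.2] proved that $\gamma(x^k)=\mathcal O(1/k)$. They assume, among other things, that all weakly efficient values below $F(x^0)$ are attained in one bounded set. The $\mathcal O(1/k)$ bound of [13] concerns weighted sums generated by the algorithm, and it does not bound $\gamma$.

The purpose of this paper is to decide whether condition (2), which suffices for convergence, also yields a rate for the gap, as it does in the scalar case. We have not found this question in the literature. Assuming (2) and local Lipschitz continuity of the Jacobian of $G$, we prove the following.

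- If $\mathcal K$ is polyhedral, then $\gamma(x^k)=o(1/k)$, with no boundedness assumption (Theorem 4.1).
- If $\mathcal K$ is not polyhedral, then no rate is valid for all problems. This remains so when $H$ is an indicator function and the image of $F$ is complete and bounded below (Theorem 4.3).
- If $H=0$ and $\mathcal K$ is a symmetric cone, then $\gamma(x^k)=o(k^{-1/2^d})$, where $d$ is the rank of $\mathcal K$ minus the number of its simple factors (Theorem 5.2). For $d\ge1$ this cannot be improved by any factor tending to zero (Theorem 5.4).

For the most common cones the worst-case rates are therefore as follows.

| Ordering cone | $H=0$ | General $H$ |
|---|---|---|
| polyhedral | $o(1/k)$ | $o(1/k)$ |
| Lorentz, dimension $\ge3$ | $o(k^{-1/2})$ | no rate |
| product of $d$ such Lorentz cones | $o(k^{-1/2^d})$ | no rate |
| positive semidefinite $r\times r$, $r\ge2$ | $o(k^{-1/2^{r-1}})$ | no rate |

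The exponents come from facial reduction [6]. They are related to the error bounds of Sturm [21] and Lourenço [18], and $d$ is the distance to polyhedrality of [19]. It is known that such error bounds govern projection methods for conic *constraints* [9]. The problems in our third result have no constraints, and the cone enters only through the order. A direct use of the known error bounds would give the exponent $1/2^{d+1}$. We obtain the sharp one from a one-sided error bound, stated in the order of the cone.

**Organization of the paper.** Section 2 fixes the notation and gives two lemmas that separate polyhedral cones from the others. Section 3 recalls the VPGM and studies its multipliers. Composite problems are treated in Section 4 and smooth problems in Section 5. Section 6 discusses the scope of the results.

## 2 Notation and Basic Results

In this section we set up the notation, which follows [3], and collect the tools from convex analysis that we need.

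We write $u\preceq v$ if $v-u\in\mathcal K$, and $u\prec v$ if $v-u\in\operatorname{int}(\mathcal K)$. The dual cone is $\mathcal K^*$. We fix a compact set $C\subset\mathcal K^*$ of unit vectors with $\operatorname{cone}(\operatorname{conv}(C))=\mathcal K^*$, and put $B:=\operatorname{conv}(C)$. Then $u\in\mathcal K$ if and only if $\min_{w\in C}\langle u,w\rangle\ge0$, and $u\in\operatorname{int}(\mathcal K)$ if and only if this minimum is positive. We also fix $\zeta\in\operatorname{int}(\mathcal K)$ and $\delta_1>0$ with

$$\delta_1\le\langle\zeta,w\rangle\le1,\qquad\forall w\in B. \tag{4}$$

For $w\in B$ let $F_w:=\langle F(\cdot),w\rangle$, with value $+\infty$ outside $\operatorname{dom}(F)$. That $F$ is $\mathcal K$-convex and positively lower semicontinuous means that each $F_w$ is convex and lower semicontinuous. The Jacobian of $G$ is denoted by $J_G$.

A point $x\in\operatorname{dom}(F)$ is *weakly efficient* if no $z$ satisfies $F(z)\prec F(x)$. It is *efficient* if $F(z)\preceq F(x)$ implies $F(z)=F(x)$. The image $\operatorname{Im}(F)$ is *complete* if every $\mathcal K$-decreasing sequence in it has a lower bound in it. Completeness implies (2) for every starting point.

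We use the following case of Fan's minimax theorem [10].

**Lemma 2.1** *Let $X$ be a nonempty convex set, and let $\Lambda:X\times B\to\mathbb{R}$ be convex in its first argument and affine in its second. Then $\inf_{X}\max_{B}\Lambda=\max_{B}\inf_{X}\Lambda$, and the outer maximum is attained.*

Applied to $\Lambda(z,w)=F_w(z)-F_w(x)$, this gives

$$\gamma(x)=\min_{w\in B}\,\{F_w(x)-\inf F_w\},\qquad\forall x\in\operatorname{dom}(F). \tag{5}$$

It is clear from (3) that $\gamma\ge0$, that $\gamma(x)=0$ exactly when $x$ is weakly efficient, and that $F(x)\preceq F(x')$ implies $\gamma(x)\le\gamma(x')$.

The next two lemmas are elementary. They are in the spirit of the characterizations of polyhedra in [14] and [17].

**Lemma 2.2** *Let $\mathcal K$ be polyhedral and let $W\subset\mathcal K^*$. There is an open set $U\supset W$ such that, for every $\lambda\in U\cap\mathcal K^*$, some $w\in W$ satisfies $2\lambda-w\in\mathcal K^*$.*

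*Proof.* Let $a_1,\dots,a_p$ generate $\mathcal K$. For $w\in W$, let $U_w$ be the set of all $\lambda$ such that $2\langle a_i,\lambda\rangle>\langle a_i,w\rangle$ for every $i$ with $\langle a_i,w\rangle>0$. This set is open and contains $w$. If $\lambda\in U_w\cap\mathcal K^*$, then $\langle a_i,2\lambda-w\rangle\ge0$ for all $i$. Take $U:=\bigcup_{w\in W}U_w$. ■

**Lemma 2.3** *If $\mathcal K$ is not polyhedral, then there exist boundary points $b,b_1,b_2,\dots$ of $\mathcal K$ such that $b_j\to b$ and $b+b_j\in\operatorname{int}(\mathcal K)$ for every $j$.*

*Proof.* Let $P$ be a compact base of $\mathcal K$. It has infinitely many extreme points, so there are extreme points $p_j$ converging to some $b$, with $p_j\ne b$. The point $b$ lies on the boundary of $\mathcal K$.

For $y\in P\cap\operatorname{int}(\mathcal K)$, let $\beta(y)$ be the last point of $P$ on the ray from $b$ through $y$. It is a boundary point of $\mathcal K$. Since $y\in[b,\beta(y)]$, we have $b+\beta(y)\succeq y\succ0$.

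Fix $j$ and let $y\to p_j$. Every accumulation point $b'\in P$ of $\beta(y)$ satisfies $p_j\in[b,b']$, and so $b'=p_j$ by extremality. We may thus take $b_j:=\beta(y)$ with $\|\beta(y)-p_j\|\le1/j$. ■

## 3 The Proximal Gradient Method and Its Multipliers

This section recalls the VPGM and attaches a multiplier $\lambda^k\in B$ to each iteration. Our upper bounds will come from comparing $\lambda^k$ with the multipliers of the limit point.

For $x\in\operatorname{dom}(F)$ and $\alpha>0$, define

$$\psi_x(u):=\max_{w\in C}\langle J_G(x)(u-x)+H(u)-H(x),w\rangle,\qquad p(x,\alpha):=\operatorname*{arg\,min}_{u\in\mathbb{R}^n}\Big\{\psi_x(u)+\frac{\|u-x\|^2}{2\alpha}\Big\}. \tag{6}$$

> **Vector Proximal Gradient Method (VPGM)** [3]
>
> **Step 0.** Choose $x^0\in\operatorname{dom}(F)$, $\sigma>0$ and $\eta\in(0,1)$. Put $k=0$.
>
> **Step 1.** Stop if $x^k$ is weakly efficient.
>
> **Step 2.** Let $\alpha_k$ be the largest $\alpha\in\{\sigma,\sigma\eta,\sigma\eta^2,\dots\}$ for which $u=p(x^k,\alpha)$ satisfies
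> $$G(u)-G(x^k)\preceq J_G(x^k)(u-x^k)+\frac{\|u-x^k\|^2}{2\alpha}\,\zeta. \tag{7}$$
> Put $x^{k+1}=p(x^k,\alpha_k)$, increase $k$ by one and go to Step 1.

If the method stops, the gap is zero, so we assume that it does not. Let $\theta_k$ be the minimum value in (6) for $(x,\alpha)=(x^k,\alpha_k)$, and let $v^k:=(x^k-x^{k+1})/\alpha_k$.

We use the following facts from [3]. Step 2 is well defined [3, Proposition 3.5]. By [3, Lemmas 3.1 and 3.2],

$$\langle F(x^{k+1})-F(x^k),w\rangle\le\theta_k\le0,\qquad\forall w\in B, \tag{8}$$

$$\|x-p(x,\alpha)\|\le\|x-p(x,\alpha/\eta)\|\le\eta^{-1}\|x-p(x,\alpha)\|. \tag{9}$$

Finally, if (2) holds, then $\{x^k\}$ converges to a point $\bar x\in\Omega$ [3, Theorem 4.2 and its proof].

The next inequality refines [3, Proposition 4.1] and [23, Lemma 5.2] by retaining the linearization error of $G$.

**Proposition 3.1** *For every $k$ there exists $\lambda^k\in B$ such that, for all $z\in\operatorname{dom}(F)$,*

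$$\langle F(x^{k+1})-F(z),\lambda^k\rangle+D_k(z)\le\frac{\|x^k-z\|^2-\|x^{k+1}-z\|^2}{2\alpha_k}\le\|v^k\|\,\|x^k-z\|, \tag{10}$$

*where $D_k(z):=\langle G(z)-G(x^k)-J_G(x^k)(z-x^k),\lambda^k\rangle\ge0$. Moreover, $\alpha_k\|v^k\|^2\le2|\theta_k|$. If $H=0$, then $v^k=J_G(x^k)^\top\lambda^k$.*

*Proof.* On $\operatorname{dom}(F)\times B$ consider

$$\Lambda(z,w):=\langle J_G(x^k)(z-x^k)+H(z)-H(x^k),w\rangle+\frac{\|z-x^k\|^2}{2\alpha_k}.$$

By Lemma 2.1 there is $\lambda^k\in B$ with $\inf_z\Lambda(z,\lambda^k)=\theta_k$. Since $\Lambda(x^{k+1},\lambda^k)\le\theta_k$, the point $x^{k+1}$ minimizes $\Lambda(\cdot,\lambda^k)$. This gives the formula for $v^k$ when $H=0$. By strong convexity it also gives

$$\langle F(z)-F(x^k),\lambda^k\rangle-D_k(z)+\frac{\|z-x^k\|^2}{2\alpha_k}=\Lambda(z,\lambda^k)\ge\theta_k+\frac{\|z-x^{k+1}\|^2}{2\alpha_k}.$$

The choice $z=x^k$ yields $\alpha_k\|v^k\|^2\le2|\theta_k|$. Bounding $\theta_k$ from below by (8) with $w=\lambda^k$ yields the first inequality in (10). The middle term of (10) equals $\langle v^k,x^k-z\rangle-\alpha_k\|v^k\|^2/2$, which proves the second. ■

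Summing (10) and using (8), we obtain

$$\min_{w\in C}\langle F(x^k)-F(z),w\rangle\le\frac{\|x^0-z\|^2}{2\sum_{i<k}\alpha_i},\qquad\forall z\in\operatorname{dom}(F),\ k\ge1. \tag{11}$$

If the level set $\{z\mid F(z)\preceq F(x^0)\}$ is bounded and $\inf_k\alpha_k>0$, this gives $\gamma(x^k)=\mathcal O(1/k)$ for every cone, as in [23]. Otherwise (11) is not uniform in $z$, and a different argument is needed.

Whenever (2) is assumed, we write

$$Y^k:=F(x^k)-F(\bar x),\qquad W:=\{w\in B\mid \bar x\text{ minimizes }F_w\}.$$

We have $0\preceq Y^k\preceq Y^0$, so $\{Y^k\}$ is bounded. By (5),

$$\gamma(x^k)\le\langle Y^k,w\rangle,\qquad\forall w\in W. \tag{12}$$

**Proposition 3.2** *Assume (2). Then:*

(i) $\sum_k\alpha_k\big(\langle Y^{k+1},\lambda^k\rangle+D_k(\bar x)+\|v^k\|^2\big)<+\infty$;

(ii) *$v^k\to0$, and $\inf_k\alpha_k>0$ if $J_G$ is locally Lipschitz;*

(iii) *every accumulation point of $\{\lambda^k\}$ belongs to $W$;*

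(iv) *$\gamma(x^k)$ decreases to zero.*

*Proof.* (i) Sum (10) with $z=\bar x$. By (8), we also have $\sum_k|\theta_k|\le\langle Y^0,w\rangle$ for any $w\in B$.

(ii) If $\alpha_k=\sigma$, then $\|v^k\|=\|x^{k+1}-x^k\|/\sigma$, which tends to zero. If $\alpha_k<\sigma$, then (7) fails for $\alpha=\alpha_k/\eta$ and $u=\hat x^k:=p(x^k,\alpha_k/\eta)$. By (4) and convexity, there is $w\in C$ with

$$\frac{\eta\delta_1}{2\alpha_k}\|\hat x^k-x^k\|^2<\langle G(\hat x^k)-G(x^k)-J_G(x^k)(\hat x^k-x^k),w\rangle\le\|J_G(\hat x^k)-J_G(x^k)\|\,\|\hat x^k-x^k\|.$$

In view of (9), we have $\hat x^k\to\bar x$ and $\|v^k\|\le2(\eta\delta_1)^{-1}\|J_G(\hat x^k)-J_G(x^k)\|\to0$ along these indices. If $J_G$ is $L$-Lipschitz near $\bar x$, the same display gives $\alpha_k>\eta\delta_1/(2L)$ for all large such $k$.

(iii) For $z\in\operatorname{dom}(F)$, (10) gives $\langle F(\bar x)-F(z),\lambda^k\rangle\le\|v^k\|\,\|x^k-z\|$. The right-hand side tends to zero.

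(iv) Monotonicity follows from (8). Along a subsequence with $\lambda^k\to\bar w$, we obtain from (iii), (12) and (10) that

$$\gamma(x^{k+1})\le\|v^k\|\,\|x^k-\bar x\|+\|Y^{k+1}\|\,\|\lambda^k-\bar w\|\to0.\qquad ■$$

## 4 Rate Analysis for Composite Problems

In this section we show that the gap has a rate on the whole class of problems (1) if and only if $\mathcal K$ is polyhedral. We repeatedly use that a nonincreasing summable sequence is $o(1/k)$.

**Theorem 4.1** *Let $\mathcal K$ be polyhedral and assume (2). Then $\sum_k\alpha_k\gamma(x^{k+1})<+\infty$. If $J_G$ is locally Lipschitz, then $\gamma(x^k)=o(1/k)$.*

*Proof.* Let $U\supset W$ be given by Lemma 2.2. By Proposition 3.2(iii) and the compactness of $B$, we have $\lambda^k\in U$ for all large $k$. For these $k$ there is $w^k\in W$ with $2\lambda^k-w^k\in\mathcal K^*$. Since $Y^{k+1}\in\mathcal K$, (12) gives $\gamma(x^{k+1})\le2\langle Y^{k+1},\lambda^k\rangle$. Both claims now follow from Proposition 3.2. ■

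In both of our slow examples the iterates move along a line. The following lemma estimates their progress.

**Lemma 4.2** *Let $s:(0,1]\to(0,+\infty)$ be nondecreasing, with $s(t)\le t/(4\sigma)$. Let $t_0=1$ and $t_{k+1}=t_k-\beta_ks(t_k)$, where $0<\beta_k\le\sigma$. Then $t_k>0$ for all $k$. Moreover, for every $a\in(0,1]$,*

$$t_k\ge a/2\qquad\text{whenever}\quad k\le\frac{a}{4\sigma s(a)}.$$

*Proof.* We always have $t_{k+1}\ge3t_k/4$. If $t_k\ge a$, this gives $t_{k+1}\ge3a/4$. If $t_k<a$, then $t_{k+1}\ge t_k-\sigma s(a)$. By induction, $t_k\ge3a/4-k\sigma s(a)$. ■

From now on, $\ell_j:=8^{-j}$ for $j\ge1$. The intervals $[\ell_j,8\ell_j]$ cover $(0,1]$.

**Theorem 4.3** *Suppose that $\mathcal K$ is not polyhedral. Fix $C$, $\zeta$, $\sigma$, $\eta$ and a positive sequence $\omega_k\to0$. There exist a $\mathcal K$-convex function $G:\mathbb{R}^4\to\mathbb{R}^m$ with Lipschitz Jacobian, a closed convex set $S\subset\mathbb{R}^4$ and a point $x^0\in S$ such that, with $H$ the indicator function of $S$:*

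(i) *$\operatorname{Im}(F)$ is complete and has a lower bound in $\mathbb{R}^m$;*

(ii) *the VPGM converges to an efficient solution;*

(iii) $\limsup_{k\to\infty}\gamma(x^k)/\omega_k=+\infty$.

*Proof.* Let $b$ and $b_j$ be as in Lemma 2.3. We divide the proof into four parts.

**Part 1. Parameters.** We define vectors $U_j=\kappa_j(b_j+\varepsilon_j\zeta)\succ0$ recursively. First choose $\kappa_j\in(0,\ell_j/(4\sigma)]$ so small that, if $j>1$, $\kappa_j(b_j+\zeta)\preceq U_{j-1}$. Put

$$g_j:=\max_{0\le r\le1}\ \min_{w\in C}\ \langle2\ell_j\kappa_jb_j+rb-r^2\zeta,w\rangle.$$

For small $r>0$ the vector in this formula dominates $r(b+b_j-r\zeta)\succ0$, so $g_j>0$. Next choose an integer $N_j\ge j$ with $\omega_{N_j}\le g_j/j$. Finally choose $\varepsilon_j\in(0,2^{-j}]$ with $N_j\le2\ell_j/(\sigma\kappa_j\varepsilon_j)$.

Define $V:\mathbb{R}\to\mathcal K$ as follows. It vanishes on $(-\infty,0]$, equals $U_j$ on $[2\ell_j,8\ell_j]$, is affine on $[\ell_j,2\ell_j]$, and equals $U_1$ on $[1,+\infty)$. Since $U_{j+1}\preceq U_j$ and $\|U_j\|=\mathcal O(\ell_j)$, the function $V$ is $\mathcal K$-nondecreasing and Lipschitz. Hence $\Phi(t):=\int_0^tV$ is $\mathcal K$-convex and $\mathcal K$-nondecreasing.

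For $t\in(0,1]$, let $s(t):=\min_{w\in C}\langle V(t),w\rangle>0$, and let $w(t)\in C$ attain this minimum. The function $s$ is nondecreasing. Since $b_j$ is a boundary point of $\mathcal K$, (4) gives

$$s(t)\le\kappa_j\varepsilon_j\le t/(4\sigma),\qquad\forall t\in[\ell_j,8\ell_j]. \tag{13}$$

On this interval, $V(t)$ is a positive multiple of a convex combination $\tilde V(t)$ of $b_j+\varepsilon_j\zeta$ and $b_{j+1}+\varepsilon_{j+1}\zeta$. Thus $\tilde V(t)\to b$ as $t\downarrow0$. As $\min_{w\in C}\langle b,w\rangle=0$, we conclude that

$$0\le\langle b,w(t)\rangle\le2\|\tilde V(t)-b\|\to0\qquad\text{as }t\downarrow0. \tag{14}$$

**Part 2. The problem.** Define

$$\pi(r,u):=\sup_{0<t\le1}\frac{\max\{0,\langle rb-u\zeta,w(t)\rangle\}}{s(t)}.$$

This function is convex and lower semicontinuous, and $\pi(0,0)=0$. If $u>0$, then by (14) and (4) the numerator vanishes for all small $t$, so $\pi(r,u)<+\infty$. Put

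$$G(t,z,r,u):=\Phi(t)-rb+u\zeta,\qquad S:=\{(t,z,r,u)\mid r^2\le u\le1,\ \ z+2\pi(r,u)\le t\}.$$

Let $Q$ be the compact set $\{-rb+u\zeta\mid r^2\le u\le1\}$. Taking $t=0$ and $z=-2\pi(r,u)$ shows that

$$Q\subset\operatorname{Im}(F)\subset Q+\mathcal K. \tag{15}$$

In particular, $\operatorname{Im}(F)$ has a lower bound. If $\{y^i\}\subset\operatorname{Im}(F)$ is $\mathcal K$-decreasing, then the sets $Q\cap(y^i-\mathcal K)$ are nonempty, compact and nested, so they have a common point. This proves (i).

**Part 3. The iterates.** Let $x=(t,t,0,0)$ with $t\in(0,1]$, and write $s=s(t)$. For $x'=(t',z',r,u)\in S$, testing with $w(t)$ in (6) gives

$$\psi_x(x')\ge s(t'-t)-\langle rb-u\zeta,w(t)\rangle\ge s(t'-t)-s\,\pi(r,u)\ge\frac s2(t'-t)+\frac s2(z'-t).$$

After adding $\|x'-x\|^2/(2\alpha)$, the last expression is minimized over $\mathbb{R}^4$ only at $(t-\alpha s/2,\,t-\alpha s/2,\,0,\,0)$. This point belongs to $S$, and all the inequalities are equalities there. It is therefore $p(x,\alpha)$.

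Start from $x^0=(1,1,0,0)$. Then $x^k=(t_k,t_k,0,0)$ with $t_{k+1}=t_k-\alpha_ks(t_k)/2$, and $t_k>0$ by (13) and Lemma 4.2. Since $F(x^k)=\Phi(t_k)\succ0=F(0)$, the method never stops and (2) holds. By Proposition 3.2(ii), $s(t_k)\to0$, so $x^k\to0$.

If $F(t,z,r,u)\preceq0$, pairing with a vector of $C$ orthogonal to $b$ gives $u=0$. Then $r=0$ and $\Phi(t)=0$. Hence the limit is efficient, which proves (ii).

**Part 4. The gap.** Lemma 4.2 with $a=8\ell_j$, together with (13) and the choice of $\varepsilon_j$, gives $t_{N_j}\ge4\ell_j$. Therefore

$$F(x^{N_j})\succeq\Phi(4\ell_j)\succeq2\ell_jU_j\succeq2\ell_j\kappa_jb_j.$$

By (15), $-rb+r^2\zeta\in\operatorname{Im}(F)$ for every $r\in[0,1]$. It follows from (3) that $\gamma(x^{N_j})\ge g_j\ge j\,\omega_{N_j}$, which proves (iii). ■

Theorems 4.1 and 4.3 combine into a characterization of polyhedral cones.

**Corollary 4.4** *Fix $C$, $\zeta$, $\sigma$ and $\eta$, and consider all runs of the VPGM that satisfy (2), on problems (1) with locally Lipschitz $J_G$. The following are equivalent:*

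(i) *$\mathcal K$ is polyhedral;*

(ii) *$\gamma(x^k)=o(1/k)$ for every run;*

(iii) *there is a positive sequence $\omega_k\to0$ such that $\gamma(x^k)=\mathcal O(\omega_k)$ for every run, with a constant that may depend on the run.*

## 5 Rate Analysis for Smooth Problems

In this section $H=0$, so the VPGM is a steepest descent method with backtracking. We determine its worst-case rate for all non-polyhedral symmetric cones.

We identify $\mathbb{R}^m$ with a Euclidean Jordan algebra $\mathbb V$, with unit $e$ and inner product $\langle u,v\rangle=\operatorname{tr}(u\circ v)$. The cone $\mathcal K=\mathcal K^*$ is its cone of squares. With their usual inner products, orthants, Lorentz cones, positive semidefinite cones and their products are all isometric to such cones. If the simple factors of $\mathbb V$ have ranks $r_1,\dots,r_p$, we put

$$d=d(\mathcal K):=\sum_{i=1}^p(r_i-1).$$

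Thus $d=0$ exactly when $\mathcal K$ is an orthant. We use the following standard facts [11, Chapters III–V].

**(J1)** The set $\Sigma:=\{w\in\mathcal K\mid\operatorname{tr}w=1\}$ is the convex hull of the primitive idempotents. These are the unit vectors on the extreme rays of $\mathcal K$, so they lie in $C$, and $\Sigma\subset B$. Also $-\|u\|e\preceq u\preceq\|u\|e$ for all $u$, and $\|u\|\le\operatorname{tr}u$ for $u\in\mathcal K$. In particular, $\operatorname{tr}w\ge1$ on $B$.

**(J2)** Let $c$ be an idempotent, and let $u=u_1+u_{1/2}+u_0$ be the Peirce decomposition of $u$ with respect to $c$. Then $\operatorname{tr}u_0=\langle e-c,u\rangle$ and $\operatorname{tr}u_{1/2}=0$. The components $u_1$ form a subalgebra $\mathbb V'$ with unit $c$, rank $\operatorname{tr}c$, the same trace, and cone of squares $\mathcal K\cap\mathbb V'$. If $u\in\mathcal K$, then $u_0,u_1\in\mathcal K$ and

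$$u_1+t\,u_{1/2}+t^2u_0\in\mathcal K,\qquad\forall t\in\mathbb{R}. \tag{16}$$

Indeed, this is the image of $u$ under the quadratic representation of $c+t(e-c)$.

**(J3)** By the classification theorem, a simple algebra of rank $r\ge2$ contains the real symmetric matrices $\mathbb S^r$ as a subalgebra with the same unit and trace.

Let $\varphi_0\equiv0$, and let $\varphi_d(\rho):=\rho^{2/2^d}$ for $d\ge1$. The error bounds of [21, 18] place a point of $\Sigma$ that is at distance $\rho$ from a subspace $\mathcal L$ within $\mathcal O(\rho^{1/2^d})$ of $\mathcal L\cap\mathcal K$. We need only a one-sided comparison, and for it the same facial reduction scheme gives twice that exponent.

**Lemma 5.1** *For every subspace $\mathcal L\subset\mathbb V$ there exist $\rho_0,M>0$ with the following property. If $\lambda\in\Sigma$ and $\rho:=\operatorname{dist}(\lambda,\mathcal L)\le\rho_0$, then some $w\in\Sigma\cap\mathcal L$ satisfies*

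$$w\preceq M\big(\lambda+\varphi_d(\rho)\,e\big). \tag{17}$$

*Proof.* If $\Sigma\cap\mathcal L=\emptyset$, then $\rho$ is bounded away from zero on $\Sigma$ and there is nothing to prove. Assume that $\Sigma\cap\mathcal L\ne\emptyset$. If $d=0$, the claim follows from Lemma 2.2, applied to the set $\Sigma\cap\mathcal L$, and the compactness of $\Sigma$. This includes rank one.

We argue by induction on the rank. We may assume $d\ge1$ and $0<\rho\le1$, so that $\rho\le\varphi_d(\rho)$. Implicit constants depend only on $\mathbb V$ and $\mathcal L$.

**Case 1.** $\mathcal L$ meets $\operatorname{int}(\mathcal K)$. Fix $w^\circ\in\mathcal L$ with $w^\circ\succeq e$. Let $\tilde w\in\mathcal L$ be the sum of $\rho w^\circ$ and the orthogonal projection of $\lambda$ onto $\mathcal L$. By (J1),

$$\lambda\preceq\tilde w\preceq\lambda+(1+\|w^\circ\|)\rho e.$$

Hence $\operatorname{tr}\tilde w\ge1$, and $w:=\tilde w/\operatorname{tr}\tilde w$ satisfies (17).

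**Case 2.** $\mathcal L$ does not meet $\operatorname{int}(\mathcal K)$. By separation, there is a nonzero $z\in\mathcal K\cap\mathcal L^\perp$. Let $e-c$ be the sum of the spectral idempotents of $z$ with positive eigenvalues. Then $c\ne e$, and $c\ne0$ because $\Sigma\cap\mathcal L\neq\emptyset$. Write $\lambda=\lambda_1+\lambda_{1/2}+\lambda_0$ as in (J2).

The idempotent $e-c$ is dominated by a multiple of $z$, and $\langle z,\lambda\rangle\le\|z\|\rho$. So there is a constant $A>0$ such that $\operatorname{tr}\lambda_0\le\mu:=A\rho$. Thus $\lambda_0\preceq\mu e$ and $\lambda_1\preceq e$. Taking $t=2$ and $t=\pm\mu^{-1/2}$ in (16), we obtain

$$\lambda_1\preceq2\lambda+2\mu e,\qquad\pm\lambda_{1/2}\preceq2\sqrt\mu\,e. \tag{18}$$

For small $\rho$ we have $\operatorname{tr}\lambda_1\ge1/2$. Put $\lambda':=\lambda_1/\operatorname{tr}\lambda_1$, $\mathcal L':=\mathcal L\cap\mathbb V'$ and $d':=d(\mathcal K\cap\mathbb V')$. On the subspace $\mathbb V'$, the seminorms $\operatorname{dist}(\cdot,\mathcal L')$ and $\operatorname{dist}(\cdot,\mathcal L)$ have the same kernel, so they are equivalent. Hence

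$$\rho':=\operatorname{dist}(\lambda',\mathcal L')=\mathcal O(\rho+\|\lambda_{1/2}\|).$$

Suppose that $e-c$ has a nonzero component in a simple factor of rank at least two. Then $d'\le d-1$, and $\rho'=\mathcal O(\sqrt\rho)$ by (18). Otherwise $e-c$ is a sum of units of factors of rank one. Then $\lambda_{1/2}=0$, so that $d'=d$ and $\rho'=\mathcal O(\rho)$. In both situations, $\varphi_{d'}(\rho')=\mathcal O(\varphi_d(\rho))$.

The algebra $\mathbb V'$ has smaller rank than $\mathbb V$. For small $\rho$, the induction hypothesis gives $w\in\Sigma\cap\mathcal L'$ with $w\preceq M'(\lambda'+\varphi_{d'}(\rho')c)$, where $M'$ is a constant. Since $\lambda'\preceq4\lambda+4\mu e$ by (18), this implies (17). ■

We can now prove the upper bound.

**Theorem 5.2** *Let $\mathcal K$ be symmetric and $d=d(\mathcal K)$. Assume that $H=0$, that $J_G$ is locally Lipschitz, and that (2) holds. Then*

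$$\sum_k\gamma(x^k)^{2^d}<+\infty,\qquad\text{and hence}\qquad\gamma(x^k)=o\big(k^{-1/2^d}\big).$$

*Proof.* Let $J:=J_G(\bar x)$, and let $J_G$ be $L$-Lipschitz on a ball centered at $\bar x$. The function $D_k$ is convex and nonnegative, and $\nabla D_k(\bar x)=J^\top\lambda^k-v^k$. This gradient has norm at most $L\|x^k-\bar x\|$ for large $k$, so the point $\bar x-\nabla D_k(\bar x)/L$ eventually lies in the ball. The descent lemma then gives

$$0\le D_k\big(\bar x-\nabla D_k(\bar x)/L\big)\le D_k(\bar x)-\frac{\|J^\top\lambda^k-v^k\|^2}{2L}.$$

By Proposition 3.2(i) and (ii), it follows that

$$\sum_k\langle Y^{k+1},\lambda^k\rangle<+\infty,\qquad\sum_k\|J^\top\lambda^k\|^2<+\infty. \tag{19}$$

Let $\mathcal L:=\ker J^\top$ and $\rho_k:=\operatorname{dist}(\lambda^k/\operatorname{tr}\lambda^k,\mathcal L)$. Since $\operatorname{tr}\lambda^k\ge1$, we have $\rho_k=\mathcal O(\|J^\top\lambda^k\|)$, and so $\sum_k\rho_k^2<+\infty$. If $w\in\Sigma\cap\mathcal L$, then $\bar x$ is a critical point of the convex function $F_w$, so $w\in W$. Lemma 5.1 and (12) now give, for large $k$,

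$$\gamma(x^{k+1})\le M\big(\langle Y^{k+1},\lambda^k\rangle+\varphi_d(\rho_k)\operatorname{tr}Y^0\big).$$

As $\varphi_d(\rho_k)^{2^d}\le\rho_k^2$, the series in the statement converges by (19). The rate follows because $\gamma(x^k)$ is nonincreasing. ■

For the lower bound we need a subspace on which Lemma 5.1 is tight. It is built from the chain of equations used by Sturm [21].

**Lemma 5.3** *Let $d\ge1$. There exist a subspace $\mathcal L\subset\mathbb V$ and a point $\bar w\in\Sigma$ with $\mathcal L\cap\mathcal K=\mathbb{R}_+\bar w$ such that, for every $\tau\in(0,1)$, some $\lambda\in\Sigma$ and $b\in\mathbb V$ satisfy*

$$0\preceq b\preceq e,\qquad\langle b,\lambda\rangle=0,\qquad\langle b,\bar w\rangle\ge\frac{\tau^2}{2d},\qquad\operatorname{dist}(\lambda,\mathcal L)\le\tau^{2^d}. \tag{20}$$

*Proof.* Let $r_1,\dots,r_q$ be the ranks that are at least two, so that $q\le d$. By (J3), we may work in the subalgebra $\mathbb S^{r_1}\oplus\dots\oplus\mathbb S^{r_q}$ of block diagonal matrices. Exactly $d$ diagonal positions are not the first of their block. Number them $a=1,\dots,d$. For such a matrix $X$, let $X_{aa}$ be its diagonal entry at position $a$, and let $X_{*a}$ be the entry in the same column and in the first row of the same block.

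Let $\mathcal L$ consist of the matrices $X$ in this subalgebra whose $q$ blocks have the same first diagonal entry and which satisfy

$$X_{dd}=0,\qquad X_{aa}=X_{*,a+1},\quad a=1,\dots,d-1.$$

For positive semidefinite $X$, the equality $X_{aa}=0$ implies $X_{*a}=0$. So every $X\in\mathcal L\cap\mathcal K$ has $X_{aa}=0$ for all $a$, by downward induction. Hence $\mathcal L\cap\mathcal K=\mathbb{R}_+\bar w$, where each block of $\bar w$ has first diagonal entry $1/q$ and all other entries zero.

Let $u_i\in\mathbb{R}^{r_i}$ have first entry $1$ and entry $\tau^{2^{a-1}}$ at each position $a$ of block $i$. Put

$$X:=\bigoplus_iu_iu_i^\top,\qquad\lambda:=\frac{X}{\operatorname{tr}X},\qquad b:=\bigoplus_i\Big(I-\frac{u_iu_i^\top}{\|u_i\|^2}\Big).$$

The first two relations in (20) are clear. The block containing position $1$ has $\|u_i\|^2\ge1+\tau^2$, so $\langle b,\bar w\rangle\ge\tau^2/(q(1+\tau^2))\ge\tau^2/(2d)$. Finally, replacing the entry $X_{dd}=\tau^{2^d}$ by zero turns $X$ into an element of $\mathcal L$, and $\operatorname{tr}X\ge1$. ■

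The next theorem shows that the rate in Theorem 5.2 is exact.

**Theorem 5.4** *Let $\mathcal K$ be symmetric with $d=d(\mathcal K)\ge1$. Fix $C$, $\zeta$, $\sigma$, $\eta$ and a positive sequence $\omega_k\to0$. There exist $n\le m$, a $\mathcal K$-convex function $G:\mathbb{R}^n\to\mathbb{R}^m$ with Lipschitz Jacobian, and a point $x^0$ such that the VPGM with $H=0$ satisfies (2) and*

$$\limsup_{k\to\infty}\frac{k^{1/2^d}\,\gamma(x^k)}{\omega_k}=+\infty.$$

*Proof.* Let $\mathcal L$ and $\bar w$ be as in Lemma 5.3, and let $\Pi$ be the orthogonal projection onto $\mathcal L^\perp$. We identify $\mathbb{R}^n$ with $\mathbb{R}\times\mathcal L^\perp$. Let $\chi$ be the convex function on $\mathbb{R}$ with $\chi(0)=0$ and $\chi'(u)=\min\{1,\max\{0,u\}\}$.

**Part 1. Parameters.** Put $c_0:=1$. For $j=1,2,\dots$, define

$$\kappa_j:=\min\Big\{\frac{\ell_j}{2^j},\frac{\ell_j}{16\sigma},\frac{c_{j-1}}4\Big\},\qquad A_j:=\frac{\ell_j\kappa_j}{4d}\Big(\frac{\ell_j^2}{2^{j+1}\sigma}\Big)^{1/2^d}.$$

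Then choose $\tau_j\in(0,1)$ so small that the numbers

$$c_j:=\frac{2^j\,\tau_j^{2^{d+1}}}{\ell_j},\qquad N_j:=\Big\lceil\frac{\ell_j}{2\sigma c_j}\Big\rceil$$

satisfy $c_j\le\kappa_j$, $N_j\ge j$ and $\omega_{N_j}\le A_j/j$. Let $\lambda_j$ and $b_j$ be given by Lemma 5.3 with $\tau=\tau_j$. Since $c_i\le\kappa_i$ and $\kappa_{i+1}\le\kappa_i/4$, we have

$$\sum_{i\ge j}(2c_i+\kappa_i)\le4\kappa_j,\qquad\sum_{i>j}(2c_i+\kappa_i)\le c_j. \tag{21}$$

**Part 2. The problem.** For $(t,y)\in\mathbb{R}\times\mathcal L^\perp$, write $u_j:=t/\ell_j$ and $h_j:=\langle\Pi\lambda_j,y\rangle/(c_j\ell_j)$. Define

$$G_j(t,y):=\ell_jc_j\big[\chi(u_j-1-h_j)+\chi(u_j-7+h_j)\big]e+\ell_j\kappa_j\big[\chi(u_j-2)\,b_j+\chi(u_j-6)\,(e-b_j)\big],$$

$$G(t,y):=y+\sum_{j\ge1}G_j(t,y).$$

Each $G_j$ is $\mathcal K$-convex, takes values in $\mathcal K$, and vanishes near the origin. By (20) and Part 1, its Jacobian is Lipschitz with constant at most

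$$2\|e\|\Big(\frac{c_j}{\ell_j}+\frac{\|\Pi\lambda_j\|^2}{c_j\ell_j}+\frac{\kappa_j}{\ell_j}\Big)\le6\|e\|\,2^{-j}.$$

So the series and its termwise derivative converge locally uniformly, and $G$ is $\mathcal K$-convex with Lipschitz Jacobian.

For fixed $y$, each $G_j(t,y)$ is $\mathcal K$-nondecreasing in $t$ and vanishes when $t$ is sufficiently negative. By dominated convergence, $G(t,y)\to y$ as $t\to-\infty$. Also $G(t,y)\succeq y$. Hence, for $w\in B$, the infimum of $F_w$ is $0$ if $w\in\mathcal L$ and $-\infty$ otherwise. By (J1), $B\cap\mathcal L$ contains $\bar w$ and is contained in $[1,+\infty)\bar w$. Formula (5) therefore gives

$$\gamma(x)=\langle G(x),\bar w\rangle,\qquad\forall x\in\mathbb{R}^n. \tag{22}$$

**Part 3. The iterates.** Let $x=(t,0)$ with $t\in[\ell_j,8\ell_j]$. We have $u_i\ge8$ for $i>j$, and $u_i\le1$ for $i<j$. Differentiation gives, for $(t',y')\in\mathbb{R}\times\mathcal L^\perp$,

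$$J_G(x)(t',y')=t'\,\big(s(t)\,e+\beta\,b_j\big)+y'-\vartheta\,\langle\Pi\lambda_j,y'\rangle\,e, \tag{23}$$

where

$$s(t):=\sum_{i\ge1}\big[c_i\chi'(u_i-1)+c_i\chi'(u_i-7)+\kappa_i\chi'(u_i-6)\big],$$

$$\beta:=\kappa_j\big[\chi'(u_j-2)-\chi'(u_j-6)\big]\ge0,\qquad\vartheta:=\chi'(u_j-1)-\chi'(u_j-7)\in[0,1].$$

The function $s$ is positive and nondecreasing on $(0,1]$. By (21),

$$s(t)\le4\kappa_j\le t/(4\sigma),\qquad s(6\ell_j)\le2c_j. \tag{24}$$

Put $\lambda:=\vartheta\lambda_j+(1-\vartheta)\bar w\in\Sigma$, so that $\Pi\lambda=\vartheta\,\Pi\lambda_j$. If $\beta>0$, then $2<u_j<7$, so $\vartheta=1$ and $\lambda=\lambda_j$. Thus $\beta\langle b_j,\lambda\rangle=0$ in all cases. Pairing (23) with $\lambda\in B$ gives

$$\psi_x\big(x+(t',y')\big)\ge s(t)\,t'.$$

By (J1), $\langle s(t)e+\beta b_j,w\rangle\ge s(t)$ for all $w\in C$, so equality holds when $t'\le0$ and $y'=0$. The function $s(t)t'+\|(t',y')\|^2/(2\alpha)$ is minimized only at $(-\alpha s(t),0)$, which is such a point. Consequently, $p(x,\alpha)=(t-\alpha s(t),0)$.

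Start from $x^0=(1,0)$. Then $x^k=(t_k,0)$ with $t_{k+1}=t_k-\alpha_ks(t_k)$, and $t_k>0$ by (24) and Lemma 4.2. Since $G(x^k)\succ0=G(0,0)$, the method never stops and (2) holds.

**Part 4. The gap.** From $c_j\le\ell_j/(16\sigma)$ we get $N_j\le3\ell_j/(4\sigma c_j)$. Lemma 4.2 with $a=6\ell_j$, together with (24), gives $t_{N_j}\ge3\ell_j$. Using (22), (20) and $\chi(1)=1/2$, we obtain

$$\gamma(x^{N_j})\ge\langle G_j(3\ell_j,0),\bar w\rangle\ge\frac{\ell_j\kappa_j}2\langle b_j,\bar w\rangle\ge\frac{\ell_j\kappa_j\tau_j^2}{4d}.$$

On the other hand, the definition of $N_j$ gives

$$N_j^{1/2^d}\ge\Big(\frac{\ell_j^2}{2^{j+1}\sigma}\Big)^{1/2^d}\tau_j^{-2}.$$

Multiplying the two estimates yields $N_j^{1/2^d}\gamma(x^{N_j})\ge A_j\ge j\,\omega_{N_j}$, and the theorem follows. ■

## 6 Concluding Remarks

Under condition (2), the convergence of the VPGM and the complexity bound for $|\theta_k|$ hold for every ordering cone. The rate of the optimality gap does not share this independence. For composite problems with locally Lipschitz $J_G$, a rate exists exactly when the cone is polyhedral. For smooth problems over symmetric cones, each unit of $d(\mathcal K)$ halves the exponent. The lower bounds on the gap use only that $0<\alpha_k\le\sigma$, so no other rule with bounded stepsizes removes them.

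The lower bounds hold along subsequences, and by (11) they require unbounded level sets. The examples of Theorem 4.3 have a complete image, whereas those of Theorem 5.4 are only shown to satisfy (2). We have not determined whether completeness improves the smooth rate. The exact smooth rate for non-polyhedral cones that are not symmetric also remains open.

## References

[1] Beck A, Teboulle M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J Imaging Sci. 2009; 2(1):183–202.

[2] Bello-Cruz Y, Melo JG, Prudente LF, Serra RVG. A proximal gradient method with an explicit line search for multiobjective optimization. arXiv:2404.10993; 2024.

[3] Bello-Cruz Y, Melo JG, Serra RVG. A proximal gradient splitting method for solving convex vector optimization problems. Optimization. 2022; 71(1):33–53. Results are numbered as in the preprint of July 20, 2020.

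[4] Bello-Cruz JY, Nghia TTA. On the convergence of the forward–backward splitting method with linesearches. Optim Methods Softw. 2016; 31(6):1209–1238.

[5] Bonnel H, Iusem AN, Svaiter BF. Proximal methods in vector optimization. SIAM J Optim. 2005; 15(4):953–970.

[6] Borwein JM, Wolkowicz H. Regularizing the abstract convex program. J Math Anal Appl. 1981; 83(2):495–530.

[7] Chen J, Liu J, Tang L, Yang X. First-order methods for unconstrained vector optimization problems: a unified majorization-minimization perspective. arXiv:2407.13245; 2024.

[8] Chen J, Tang L, Yang X. Convergence rates analysis of interior Bregman gradient method for vector optimization problems. arXiv:2206.10070; 2022.

[9] Drusvyatskiy D, Li G, Wolkowicz H. A note on alternating projections for ill-posed semidefinite feasibility problems. Math Program. 2017; 162:537–548.

[10] Fan K. Minimax theorems. Proc Natl Acad Sci USA. 1953; 39(1):42–47.

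[11] Faraut J, Korányi A. Analysis on symmetric cones. Oxford: Clarendon Press; 1994.

[12] Fliege J, Svaiter BF. Steepest descent methods for multicriteria optimization. Math Methods Oper Res. 2000; 51(3):479–494.

[13] Fliege J, Vaz AIF, Vicente LN. Complexity of gradient descent for multiobjective optimization. Optim Methods Softw. 2019; 34(5):949–959.

[14] Gale D, Klee V, Rockafellar RT. Convex functions on convex polytopes. Proc Amer Math Soc. 1968; 19:867–873.

[15] Graña-Drummond LM, Iusem AN. A projected gradient method for vector optimization problems. Comput Optim Appl. 2004; 28(1):5–29.

[16] Graña-Drummond LM, Svaiter BF. A steepest descent method for vector optimization. J Comput Appl Math. 2005; 175(2):395–414.

[17] Klee V. Some characterizations of convex polyhedra. Acta Math. 1959; 102:79–107.

[18] Lourenço BF. Amenable cones: error bounds without constraint qualifications. Math Program. 2021; 186:1–48.

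[19] Lourenço BF, Muramatsu M, Tsuchiya T. Facial reduction and partial polyhedrality. SIAM J Optim. 2018; 28(3):2304–2326.

[20] Miyazaki Y, Ito M, Yagishita S. A proximal gradient method with adaptive backtracking for weakly smooth multiobjective optimization. arXiv:2608.02201; 2026.

[21] Sturm JF. Error bounds for linear matrix inequalities. SIAM J Optim. 2000; 10(4):1228–1248.

[22] Tanabe H, Fukuda EH, Yamashita N. Proximal gradient methods for multiobjective optimization and their applications. Comput Optim Appl. 2019; 72(2):339–361.

[23] Tanabe H, Fukuda EH, Yamashita N. Convergence rates analysis of a multiobjective proximal gradient method. Optim Lett. 2023; 17:333–350. Results are numbered as in arXiv:2010.08217.

[24] Tanabe H, Fukuda EH, Yamashita N. New merit functions for multiobjective optimization and their properties. Optimization. 2024; 73(13):3821–3858.
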